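# Non-adaptive Distribution-free Junta Testing: Accuracy Raises the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-adaptive algorithms that test whether an $n$-variable Boolean function is a $k$-junta or is $\epsilon$-far from every $k$-junta under an unknown distribution. The best published bounds on their query complexity that do not depend on $n$ are $\Omega(2^{k/3})$ and $O(2^k/\epsilon)$.

Our main result is a lower bound of $\Omega(2^{0.545k}/\epsilon)$. It allows two-sided error, and holds for large $k$, every $\epsilon\le 2^{-k}$, and $n$ sufficiently large in terms of $k$ and $\epsilon$. Thus the birthday bound $\mathrm{poly}(k)2^{k/2}/\epsilon$ is not attainable in every dimension. In the same range, testers that build each query from $O(1)$ samples need $\Omega(2^k/\epsilon)$ queries, which is tight.

In the other direction, for every fixed $\epsilon$ we give a two-sided non-adaptive tester that uses $O(2^{0.544k})$ queries for all $n$. Hence the dimension-free complexity at small $\epsilon$ exceeds $1/\epsilon$ times the complexity at $\epsilon=1/3$ by a factor exponential in $k$.

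## 1 Introduction

A function $f:\{0,1\}^n\to\{0,1\}$ is a *$k$-junta* if at most $k$ of its variables affect its value. Fischer et al. [FKRSS04] showed that this property can be tested with a number of queries independent of $n$. Under the uniform distribution, and for constant $\epsilon$, the query complexity is $\Theta(k\log k)$ for adaptive testers [Bla09, Sağ18] and $\tilde\Theta(k^{3/2})$ for non-adaptive ones [Bla08, CSTWX17].

**Distribution-free property testing.** In the distribution-free model [GGR98], distance is measured under an unknown distribution $\mathcal D$. The tester receives labeled samples from $\mathcal D$ and may also query $f$, and both count toward its query complexity. A *non-adaptive* tester looks at its labeled samples and then makes all its queries in one batch. Let $Q(k,\epsilon)$ be the supremum over $n$ of the non-adaptive query complexity of testing $k$-juntas in this model.

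**Prior results on distribution-free junta testing.** Chen, Liu, Servedio, Sheng and Xie [CLSSX18] gave an adaptive tester with $\tilde O(k^2)/\epsilon$ queries. Later adaptive testers use $\tilde O(k/\epsilon)$ queries [Bsh19], or $O(k^2\log k+k/\epsilon)$ queries with one-sided error [Zha19].

For non-adaptive testers, [CLSSX18] proved $Q(k,1/3)=\Omega(2^{k/3})$. They also observed that self-correcting $f$ at each sample [HK07, AW12] gives $Q(k,\epsilon)=O(2^k/\epsilon)$. Recent accounts [BHK25, BH26] report the same two bounds.

If dependence on $n$ is allowed, a birthday argument gives a tester that uses samples alone [BFH21]. Beretta, Harms and Koch [BHK25] showed that
$$O\left(\frac1\epsilon\left(\sqrt{2^k\log\tbinom nk}+\log\tbinom nk\right)\right)\tag{1}$$
samples suffice, and that this is optimal for such testers.

These results leave three questions.

- Can one batch of queries remove $n$ from (1), giving $\mathrm{poly}(k)2^{k/2}/\epsilon$?
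- Must the exponential cost multiply $1/\epsilon$ at all? Under the uniform distribution, $O(1/\epsilon)$ queries suffice once $\epsilon$ is small enough in terms of $k$ [BH26].
- Can any dimension-free non-adaptive tester beat self-correction?

We answer all three.

### 1.1 Our results

Our main theorem answers the first two questions.

**Theorem 1.1 (Lower bound).** *Let $k$ be sufficiently large, let $0<\epsilon\le2^{-k}$, and let $n$ be sufficiently large in terms of $k$ and $\epsilon$. Every non-adaptive distribution-free $\epsilon$-tester for $k$-juntas on $n$ variables, even with two-sided error, has query complexity $\Omega(2^{0.545k}/\epsilon)$.*

Call a non-adaptive tester *$d$-local* if, once its coins and the sample labels are fixed, each query is a function of a fixed set of at most $d$ sample strings. The self-correction tester is $1$-local. For constant $d$ we obtain the optimal bound.

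**Theorem 1.2 (Local testers).** *Under the hypotheses of Theorem 1.1, every $d$-local tester, $d\ge1$, has query complexity $\Omega(2^k/(d^2\epsilon))$.*

At constant accuracy, however, self-correction can be beaten.

**Theorem 1.3 (Upper bound).** *For all $n\ge k\ge1$ and $\epsilon\in(0,1)$ there is a two-sided, $2$-local, non-adaptive distribution-free $\epsilon$-tester for $k$-juntas with query complexity*
$$(17/8)^{k/2}\cdot 2^{O(\sqrt{k\log(2/\epsilon)})}/\epsilon^2 .$$
*For fixed $\epsilon$ this is $O(2^{0.544k})$.*

So the exponent $1/3$ that [CLSSX18] prove for $\epsilon=1/3$ cannot be raised to $0.544$ in any dimension. Since $\frac12\log_2(17/8)<0.5438$, Theorems 1.1 and 1.3 give
$$Q(k,\epsilon)\ \ge\ 2^{k/1000}\cdot Q(k,1/3)/\epsilon\qquad\text{for large $k$ and all }\epsilon\le2^{-k}.$$
For $2$-local testers the factor $2^{k/1000}$ can be replaced by $2^{0.45k}$.

Theorem 1.1 needs restrictions on both $n$ and $\epsilon$. By (1), its conclusion fails unless $n$ is at least doubly exponential in $k$. By Theorem 1.3, it fails when $\epsilon=2^{-o(k)}$. For unrestricted testers we do not determine the optimal exponent in either accuracy regime, and we do not improve the lower bound for constant $\epsilon$.

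### 1.2 Ideas and techniques

**The lower bounds.** As in [CLSSX18], our no-functions are obtained by changing a background junta near points in the support of $\mathcal D$. Our background junta checks whether about $k$ hidden coordinates match a secret key. A fraction $\Theta(\epsilon)$ of the samples match the key, and one more hidden coordinate masks the labels. In a no-instance, another $\Theta(\epsilon)$ fraction match the key but are *silent*: on and around them, the function reports no match.

The tester must therefore learn the hidden coordinates of many samples. It gains such information from queries that match the key, and these are rare. The dimension is so large that it cannot simply locate the hidden coordinates. This leads quickly to Theorem 1.2.

A general tester can combine many samples in each query, and we must limit what its matching queries reveal together. We use communication complexity, a method introduced to property testing by Blais, Brody and Matulef [BBM12]. We divide the hidden coordinates among four players, with one part common to all, so that detecting a silent sample solves set disjointness.

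The players must find all matching queries without reporting on every query. We show that a typical query interacts with at most three of the samples that encode their sets. Unless one of these is silent, some player sees all of them with one orientation on the common coordinates and the opposite orientation on her own. The query is unlikely to match the key on both parts, so she can afford to announce it when it does.

**The algorithm.** A pair of strings with different values lets a tester read an unknown relevant coordinate of any third string. This idea underlies the subroutine WhereIsTheLiteral of [CLSSX18], and is related to implicit learning [DLM+07] and coordinate oracles [DMN19, NP24]. We generate such pairs non-adaptively by adding noise to samples.

Suppose the $a$ most easily found variables nearly determine the label. Then a birthday comparison between $s$ samples and $t$ random strings certifies this once $st\approx2^a$. Only the samples have to be read. We show that reading one costs about $\min\{(17/8)^k2^{-a},(5/4)^k\}$ queries, and balancing the costs gives $(17/8)^{k/2}$.

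**Organization.** Section 2 lists the tools we cite. Section 3 constructs the hard instances. Section 4 proves Theorem 1.2 as a warmup, Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

**Testing.** A function $f$ is *$\epsilon$-far* from $k$-juntas under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]\ge\epsilon$ for every $k$-junta $h$. For every $\mathcal D$, an $\epsilon$-tester must accept $k$-juntas and reject $\epsilon$-far functions, each with probability at least $2/3$.

**Notation.** In Sections 3–5, bits are written as $\pm1$. We put $\langle x,y\rangle=\frac1n\sum_jx_jy_j$, and products of strings are taken coordinatewise. In Section 6, bits are $0$ and $1$, and $x_V$ is the projection of $x$ onto $V\subseteq[n]$.

**Tools.** We use three known results.

**Fact 2.1 ([AMS99, BJKS04]).** *Four players hold sets $A_1,\dots,A_4\subseteq[N]$. Either the sets are pairwise disjoint, or they have one common element and are otherwise pairwise disjoint. A randomized blackboard protocol that decides which case holds with error at most $2/5$ needs $\Omega(N)$ bits, even with public coins.*

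**Fact 2.2 ([O'D14, Theorem 9.23]).** *If $g$ is a multilinear polynomial of degree at most $3$ in independent uniform signs and $u\ge(2e)^{3/2}$, then $\Pr[|g|>u\|g\|_2]\le\exp(-\frac3{2e}u^{2/3})$.*

**Fact 2.3 ([PRS02]; see [O'D14, Section 7.1]).** *There is a non-adaptive test with $O(\log(1/\delta))$ queries that always accepts the dictators $u\mapsto u_j$. With probability at least $1-\delta$, it rejects any function that is $1/10$-far from all dictators under the uniform distribution.*

## 3 The hard instances

Fix a large $k$ and $\epsilon\le2^{-k}$, and set
$$\eta=3\epsilon,\qquad\tau=k^{-3}.$$
By padding, we may assume that the tester draws exactly $q$ samples and makes exactly $q$ queries. We may also assume $q\le2^k/\epsilon$. In Sections 3–5, $o(1)$ refers to $n\to\infty$ with $k$ and $\epsilon$ fixed, and is uniform over testers.

### 3.1 The construction

A *recipe* consists of an integer $m\le k-1$ and a list of at most $1/\eta$ *kinds*. Each kind has a *pattern* $v\in\{\pm1\}^m$. One kind is called *loud*, and at most one other kind is called *silent*. Both have the all-ones pattern.

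A recipe generates a random pair $(f,\mathcal D)$ as follows.

1. Choose distinct random coordinates $j_0,j_1,\dots,j_m$ and a uniform *key* $r\in\{\pm1\}^m$. A string $y$ *matches at* $t\in[m]$ if $y_{j_t}=r_t$.
2. For each kind, with pattern $v$, choose $n$ independent *anchors*. Each is a uniform string $p$ subject to $p_{j_t}=r_tv_t$ for all $t\in[m]$.
3. To sample from $\mathcal D$, select each kind with probability $\eta$, and output a uniform anchor of that kind multiplied by a uniform sign. With the remaining probability, output a uniform string, called a *blank*.
4. A string $y$ is *silenced* if $|\langle y,\prod_{p\in S}p\rangle|\ge\tau$ for some set $S$ of at most three anchors that includes a silent anchor. Put $\gamma(y)=1$ if $y$ matches at every $t$ and is not silenced, and $\gamma(y)=0$ otherwise. Define
$$f(y)=y_{j_0}(-1)^{\gamma(y)}.$$

**Lemma 3.1.** *If the recipe has no silent kind, then $f$ is a $k$-junta. If it has one, then with probability $1-o(1)$ the function $f$ is $\epsilon$-far from $k$-juntas under $\mathcal D$.*

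*Proof.* The first statement is immediate. For the second, every silent anchor silences itself. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no loud anchor is silenced. Then $f(p)p_{j_0}$ equals $+1$ on all silent anchors and $-1$ on all loud anchors.

The two sets of anchors are drawn from the same distribution. Only polynomially many (in $n$) Boolean functions depend on at most $k+1$ variables. So with probability $1-o(1)$, each such function has the same average on the two sets, up to $o(1)$.

Apply this to $h(p)p_{j_0}$, where $h$ is any $k$-junta. The fractions of loud and of silent anchors on which $h\neq f$ sum to at least $1-o(1)$. Each anchor receives mass $\eta/(2n)$, so the distance from $f$ to $h$ is at least $(1-o(1))\eta/2>\epsilon$. ∎

### 3.2 Choosing the coordinates after the queries

A matrix $X\in\{\pm1\}^{q\times n}$ is *balanced* if every $w\in\{\pm1\}^q$ occurs $(1\pm n^{-1/4})2^{-q}n$ times as a column. A uniform matrix is balanced with probability $1-o(1)$. We write $x^1,\dots,x^q$ for the rows and $x^S=\prod_{i\in S}x^i$.

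The *ideal experiment* for a recipe is the following.

1. Draw a uniform matrix $X$ and independent uniform labels $\lambda\in\{\pm1\}^q$. Abort if $X$ is not balanced. Give the labeled rows to the tester. Let $Z$ be the list of the $q$ rows and the $q$ queries.
2. Independently assign to each row $i$ a kind or a blank, with the probabilities used by $\mathcal D$, and a uniform sign $\sigma_i$. Let $I$ be the set of non-blank rows, and let $v^i$ be the pattern of $i\in I$. Draw the key $r$.
3. For each $t\in[m]$ independently, form $w_t\in\{\pm1\}^q$. Its $i$th entry is $r_t\sigma_iv^i_t$ if $i\in I$, and an independent uniform sign otherwise. Choose $j_t$ uniformly among the coordinates whose column is $w_t$.
4. Call $S\subseteq[q]$ *heavy* for $z\in Z$ if $1\le|S|\le3$ and $|\langle z,x^S\rangle|\ge\tau$. Let $I(z)$ be the union of the heavy sets contained in $I$. Put $\gamma(z)=1$ exactly when $z$ matches at every $t$ and $I(z)$ contains no silent row.
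5. Choose $j_0$ uniformly among the coordinates whose column is $w_0=(\lambda_i(-1)^{\gamma(x^i)})_{i\le q}$. Answer each query $z$ by $z_{j_0}(-1)^{\gamma(z)}$.

**Lemma 3.2.** *The tester's acceptance probability in the ideal experiment is within $o(1)$ of its acceptance probability on the random pair $(f,\mathcal D)$.*

*Proof.* In a real run, with probability $1-o(1)$ no anchor is sampled twice. Modify the run so that only sets of sampled anchors can silence a string. Then $Z$ is independent of the free bits of the unsampled anchors. Hoeffding's inequality and a union bound over polynomially many sets show that the modification changes the run with probability $o(1)$. The silencing rule is now that of Step 4.

In either experiment, with probability $1-o(1)$ every nonempty product of at most four distinct rows has average smaller than $\tau$ in absolute value. Then $\gamma(x^i)=1$ exactly when row $i$ matches everywhere and is not silent. Adopt this rule for the rows in both experiments, at a further cost of $o(1)$.

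The values $\gamma(x^i)$ now depend only on the kinds, the key and the columns $w_1,\dots,w_m$ at $j_1,\dots,j_m$. In the real run, the column $w_0$ at $j_0$ is uniform and independent of these data and the signs, so the labels are too. Hence the kinds, signs, key, labels and $w_0,\dots,w_m$ have the same joint law in both experiments. Condition on them.

Consider a balanced $X$ and distinct coordinates $j_0,\dots,j_m$ that carry the prescribed columns. In each experiment this outcome has probability
$$(1\pm o(1))\,n^{-(m+1)}\,2^{-q(n-m-1)}.$$
Such outcomes have total probability $1-o(1)$ in the ideal experiment. The two experiments are therefore within $o(1)$ in total variation distance. ∎

For balanced $X$ and $z\in Z$, let $\bar z(w)$ be the average of $z_j$ over the coordinates with column $w$. Write $\hat z(S)$ for the Fourier coefficients of $\bar z:\{\pm1\}^q\to[-1,1]$. Then
$$\sum_S\hat z(S)^2\le1,\qquad|\hat z(S)-\langle z,x^S\rangle|\le n^{-1/4}\le\tau/2 .\tag{2}$$
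In particular, at most $4/\tau^2$ sets are heavy for $z$. Their union $H(z)$ has size at most $12k^6$.

**Lemma 3.3.** *Condition on Step 1, the kinds and the signs. For each $z\in Z$, the events that $z$ matches at $t=1,\dots,m$ are independent. They have probabilities $(1+\rho_t)/2$, where*
$$\rho_t=\sum_{S\subseteq I,\ |S|\text{ odd}}\hat z(S)\prod_{i\in S}\sigma_iv_t^i .\tag{3}$$

*Proof.* The triples $(r_t,w_t,j_t)$ are independent, and $\mathbb E[r_tz_{j_t}]=\mathbb E[r_t\bar z(w_t)]$. Expand $\bar z$ in the Fourier basis. Averaging over the blank entries removes the sets $S\not\subseteq I$. Averaging over $r_t$ removes the sets of even size. ∎

## 4 Warmup: A tight lower bound for local testers

*Proof of Theorem 1.2.* Let $m=k-1$. The yes-recipe has only the loud kind, and the no-recipe also has a silent kind. Couple their ideal experiments by *marking* each row with probability $\eta$. Marked rows are blank in the yes-experiment and silent in the no-experiment. All other rows receive the same assignment in both.

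Each $z\in Z$ depends on a set of at most $d$ rows, which is determined by the coins and the labels. Call $z$ *tainted* if this set contains a marked row. With probability $1-o(1)$, we have $\langle z,x^S\rangle=o(1)$ whenever $S$ contains a row on which $z$ does not depend. By (2), such sets contribute $o(1)$ to (3), and none of them is heavy.

*Tainted strings.* A given $z$ is tainted with probability at most $d\eta$. With probability at most $2d^2\eta^2$, it depends on a marked row and also on another marked or loud row.

Suppose that $z$ is tainted but this second event does not occur. In the yes-experiment, (3) gives $\rho_t=o(1)$. In the no-experiment, either $z$ is silenced or $|\rho_t|\le2\tau$ for all $t$. In both experiments, Lemma 3.3 bounds the probability that $\gamma(z)=1$ by $O(2^{-k})$. So $\gamma$ vanishes on all tainted strings, except with probability
$$O\big(q(d\eta2^{-k}+d^2\eta^2)\big)+o(1)=O(qd^2\epsilon2^{-k})+o(1).\tag{4}$$

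*Untainted strings.* These include all unmarked rows, and with probability $1-o(1)$ none of them is silenced. Group the coordinates into classes according to their values on the untainted strings. There are at most $2^{2q}$ classes, and the marked rows are independent of them.

With probability $1-o(1)$, every class contains all assignments to the marked rows equally often, up to an additive error $n^{2/3}$. For such a balanced $X$, the law of the class of $j_t$ is determined up to $o(1)$ by the unmarked entries of $w_t$. We can make these entries and the key equal in the two experiments. Thus we can couple the experiments so that $\gamma$ agrees on all untainted strings with probability $1-o(1)$.

Step 5 depends only on $X$, $\lambda$ and $\gamma$ once the queries are fixed. So the acceptance probabilities differ by at most the quantity in (4). By Lemmas 3.1 and 3.2 they differ by at least $1/3-o(1)$. Hence $q=\Omega(2^k/(d^2\epsilon))$. ∎

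## 5 Proof of Theorem 1.1: An $\Omega(2^{0.545k}/\epsilon)$ lower bound

### 5.1 The reduction

Let
$$\kappa=\left\lfloor\frac{k-1}{2000}\right\rfloor,\qquad m=2000\kappa,\qquad\nu=2^{-363.5\kappa},\qquad N=\lfloor\nu/\eta\rfloor-1 .$$
Since $\epsilon\le2^{-k}$, the number $N$ is large and $N=\Theta(\nu/\epsilon)$. Partition $[m]$ into groups $G_0,\dots,G_4$ with
$$|G_0|=1142\kappa,\qquad|G_1|=|G_2|=312\kappa,\qquad|G_3|=169\kappa,\qquad|G_4|=65\kappa .$$

Let $A_1,\dots,A_4\subseteq[N]$ satisfy the promise of Fact 2.1. Our recipe has the loud kind and one kind for each $u\in[N]$. The pattern of $u$ is $+1$ on $G_0$. On $G_\ell$, for $\ell=1,\dots,4$, it is $+1$ if $u\in A_\ell$ and $-1$ otherwise. The common element of the four sets, if there is one, is the silent kind. Rows belong to $I$ independently, each with probability at most $\nu$.

The players simulate the ideal experiment. They perform Steps 1 and 2, and Step 3 for $t\in G_0$, with public coins. In particular, the index $u$ assigned to each row is public, and so are the sets $I(z)$. Player $\ell$ privately performs Step 3 for $t\in G_\ell$, which requires only $A_\ell$.

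Say that $z$ *passes for player $\ell$* if it matches at every $t\in G_0\cup G_\ell$. Player $\ell$ is *responsible* for $z$ if all of the following hold:

- $|I(z)|\le3$, and $I(z)$ contains no loud row;
- $\ell\le|I(z)|+1$;
- no row of $I(z)$ has its kind in $A_\ell$.

She can check both passing and responsibility without communication.

> **Protocol FindMatches**
>
> 1. List every $z\in Z$ such that $|I(z)|\ge4$ or $I(z)$ contains a loud row.
> 2. Each player adds to the list every $z$ for which she is responsible and which passes for her.
> 3. For each listed $z$, each player reports whether $z$ passes for her, and which rows of $I(z)$ have their kinds in her set. This determines $\gamma(z)$.
> 4. Set $\gamma(z)=0$ for every unlisted $z$.

The theorem follows from two lemmas.

**Lemma 5.1.** *FindMatches computes $\gamma(z)$ correctly for every $z\in Z$.*

**Lemma 5.2.** *Fix any input satisfying the promise, and any outcome of Step 1 of the ideal experiment with $X$ balanced. Each $z\in Z$ is listed with probability at most $\mathrm{poly}(k)\,2^{-1453.8\kappa}$.*

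*Proof of Theorem 1.1 assuming Lemmas 5.1 and 5.2.* After FindMatches, the players perform Step 5 with public coins and obtain the tester's decision. By Lemmas 3.1, 3.2 and 5.1, this solves the disjointness problem with error at most $1/3+o(1)$.

To encode the additions to the list, split $Z$ into $\lceil2q/2^k\rceil$ blocks of size at most $2^k$. Each player spends one bit per block and $O(k)$ bits per string she adds. Since $|I(z)|\le12k^6$, the reports cost $\mathrm{poly}(k)$ bits per listed string. By Lemma 5.2, the expected communication on every input is at most
$$\mathrm{poly}(k)\,q\,2^{-1453.8\kappa}+O(1).$$

Stopping the protocol at $100$ times this bound keeps the error below $2/5$. Fact 2.1 therefore shows that the bound is $\Omega(N)=\Omega(2^{-363.5\kappa}/\epsilon)$. Thus
$$q\ge\frac{2^{1090.3\kappa}}{\mathrm{poly}(k)\,\epsilon}=\Omega(2^{0.545k}/\epsilon),$$
because $1090.3/2000>0.545$. ∎

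### 5.2 Proof of Lemma 5.1

It suffices to show that every $z$ with $\gamma(z)=1$ is listed. Suppose that such a $z$ is not listed in the first step. Then $I(z)$ has at most three rows, none of them loud. None is silent either, since $\gamma(z)=1$.

By the promise, the kind of each of these rows lies in at most one set $A_\ell$. So one of the first $|I(z)|+1$ players is responsible for $z$. Since $z$ matches everywhere, it passes for her, and she lists it. ∎

### 5.3 Proof of Lemma 5.2

Fix $z$. Call it *regular* if, for every $t$, the terms of (3) that come from non-heavy sets have a sum of absolute value at most $1/k$. This event depends only on the kinds and the signs. We prove the following claim at the end of the section.

**Claim 5.3.** *The string $z$ fails to be regular with probability at most $\mathrm{poly}(k)\,\nu^4$.*

Since $I(z)\subseteq H(z)\cap I$, for $0\le b\le4$ we have
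$$\Pr[|I(z)|\ge b]\le(12k^6\nu)^b .\tag{5}$$
The probability that $I(z)$ contains a loud row is at most $12k^6\eta\le36k^62^{-k}$. Note that $\nu^4=2^{-1454\kappa}$. So irregularity and the first step of the protocol together contribute at most $\mathrm{poly}(k)2^{-1454\kappa}$ to the listing probability.

Now condition on kinds and signs for which $z$ is regular and player $\ell$ is responsible for $z$. Let $u_0$ be the probability of matching at a given $t\in G_0$, and let $u_\ell$ be the corresponding probability for $G_\ell$. By Lemma 3.3, $z$ passes for her with probability $u_0^{|G_0|}u_\ell^{|G_\ell|}$.

If $I(z)$ is empty, then $\ell=1$ and (3) has no heavy terms. So $u_0,u_1\le(1+1/k)/2$, and the passing probability is $O(2^{-1454\kappa})$.

Otherwise, every row of $I(z)$ has pattern $+1$ on $G_0$ and $-1$ on $G_\ell$. All sets in (3) have odd size, so the heavy terms for $G_\ell$ are the negatives of those for $G_0$. Regularity then gives
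$$u_0+u_\ell\le1+1/k .$$
Write $|G_\ell|=g\kappa$. By the weighted AM–GM inequality,
$$u_0^{1142\kappa}u_\ell^{g\kappa}\le(1+1/k)^k\,2^{-E(g)\kappa},\qquad E(g)=1142\log_2\frac{1142+g}{1142}+g\log_2\frac{1142+g}{g}.$$
Direct calculation gives
$$E(312)>1090.7,\qquad E(169)>726.8,\qquad E(65)>365.1 .$$

We combine these bounds with (5). In the last three columns below, an entry $c$ stands for a probability bound $\mathrm{poly}(k)2^{-c\kappa}$.

| Size of $I(z)$ | Possible players | Bound (5) | Passing | Product |
|---|---|---|---|---|
| 0 | 1 | 0 | 1454 | 1454 |
| 1 | 1, 2 | 363.5 | 1090.7 | 1454.2 |
| 2 | 1, 2, 3 | 727 | 726.8 | 1453.8 |
| 3 | 1, 2, 3, 4 | 1090.5 | 365.1 | 1455.6 |

Summing over the cases and the players proves the lemma. ∎

*Proof of Claim 5.3.* Patterns are constant on each of the five groups, so it suffices to treat one $t$ and take a union bound. Given the kinds, the signs $\sigma_iv^i_t$ for $i\in I$ are independent and uniform.

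The sum of the terms of (3) with $|S|\ge5$ has second moment
$$\sum_{|S|\ge5,\ |S|\text{ odd}}\hat z(S)^2\Pr[S\subseteq I]\le\nu^5 .$$
So it exceeds $1/(2k)$ in absolute value with probability at most $4k^2\nu^5$.

Let $\mathcal L$ be the family of non-heavy sets of size $1$ or $3$. By (2), $\hat z(S)^2\le4\tau^2$ for all $S\in\mathcal L$. Put
$$W=\sum_{S\in\mathcal L,\ S\subseteq I}\hat z(S)^2,\qquad Y=\sum_{\substack{S_1,\dots,S_5\in\mathcal L\text{ distinct}\\ S_1\cup\dots\cup S_5\subseteq I}}\ \prod_{i=1}^5\hat z(S_i)^2 ,$$
where the second sum is over ordered tuples. A set of size at most three has at most four subsets of odd size. Hence five distinct members of $\mathcal L$ cover at least four rows, and $\mathbb E Y\le\nu^4$.

If $W\ge20\tau^2$, choosing the five sets one at a time shows that $Y\ge(W-16\tau^2)^5\ge(4\tau^2)^5$. By Markov's inequality,
$$\Pr[W\ge20\tau^2]\le\nu^4/(4\tau^2)^5=\mathrm{poly}(k)\,\nu^4 .$$

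Finally, fix kinds with $W<20\tau^2$. The terms from $\mathcal L$ form a polynomial of degree at most three in the signs, with $L^2$ norm less than $\sqrt{20}\,k^{-3}$. By Fact 2.2, it exceeds $1/(2k)$ in absolute value with probability $\exp(-\Omega(k^{4/3}))$. This is at most $\nu^4$ for large $k$. ∎

## 6 Proof of Theorem 1.3: A tester with $O(2^{0.544k})$ queries for fixed $\epsilon$

### 6.1 Three lemmas

The tester first assigns each coordinate independently to one of $10k^2$ blocks, chosen uniformly. A set $V\subseteq[n]$ is *separated* if no block contains two of its elements. A *reference string* is constant on each block, with independent uniform values on the blocks. Its projection onto a separated set is uniform.

For separated $V$, let
$$\mathrm{err}(V)=\Pr[f(x)\ne f(w)],$$
where $x\sim\mathcal D$ and $w$ is then a reference string conditioned on $w_V=x_V$.

The first lemma lets us read a coordinate without locating it.

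**Lemma 6.1.** *Fix $f$ and the blocks. There are a partial map $(x,y)\mapsto j(x,y)\in[n]$, defined only on pairs with $f(x)\ne f(y)$, and a non-adaptive procedure $\mathrm{Read}(x,y;v^1,\dots,v^L)$ with $O(k^2L\log(L/\delta))$ queries, such that:*

1. *If $f(x)=f(y)$, Read returns nothing.*
2. *Otherwise, with probability at least $1-\delta$, either Read returns "fail", or $j=j(x,y)$ is defined and Read returns the block of $j$ and the bits $v^1_j,\dots,v^L_j$.*
3. *If the relevant variables of $f$ are separated and $f(x)\ne f(y)$, then $j(x,y)$ is a relevant variable on which $x$ and $y$ differ. In this case Read always returns the correct block and bits.*

The second lemma analyzes a birthday comparison. Put
$$t=\lceil(17/8)^{k/2}\rceil,\qquad s_a=\lceil200(1+2^a/t)/\epsilon\rceil\quad(0\le a\le k).$$
An *$a$-trial* draws $s_a$ *primary* samples, $10s_a$ *secondary* samples and $t$ reference strings, and obtains all their labels. For a separated set $V$ of size $a$, define two counts.

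- $N_1$ is the number of primary samples $x$ such that some secondary sample has projection $x_V$, and the first such sample has a different label from $x$.
- $N_2$ is the number of pairs of a primary sample $x$ and a reference string $w$ with $x_V=w_V$ and $f(x)\ne f(w)$.

The trial *approves* $V$ if $N_1<\epsilon s_a/8$ and $N_2<\epsilon s_at2^{-a}/4$.

**Lemma 6.2.** *Let $V$ be separated, with $|V|=a\le k$. If $\mathrm{err}(V)\le\epsilon/200$, an $a$-trial approves $V$ with probability at least $0.9$. If $f$ is $\epsilon$-far from $k$-juntas, it approves $V$ with probability at most $0.1$.*

The third lemma supplies pairs for Read. A *probe* is a pair $(x,y)$ generated as follows. Draw $x\sim\mathcal D$ and a uniform $\theta\in\{1/17,1/5\}$. Obtain $y$ by flipping each bit of $x$ independently with probability $\theta$. Put
$$\alpha=\frac\epsilon{400},\qquad\omega=\sqrt{k\ln(2/\alpha)},\qquad p_a=\frac{\alpha^216^{-\omega}}{8k}\max\big\{2^a(8/17)^k,\ (4/5)^k\big\}.$$

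**Lemma 6.3.** *Suppose that $f$ depends only on a separated set $J$ of size $k$. There is a set $V\subseteq J$ with $\mathrm{err}(V)\le\epsilon/200$ such that, for every $j\in V$, a probe satisfies $j(x,y)=j$ with probability at least $p_{|V|}$.*

### 6.2 Description of the algorithm and proof of correctness

> **Algorithm BatchJunta**
>
> 1. Choose the blocks. For each $a=0,\dots,k$, prepare $Ck$ independent $a$-trials, where $C$ is a large constant. Let $S_a=11Cks_a$ be the number of their samples.
> 2. Attach $\lceil\ln(100kS_a)/p_a\rceil$ fresh probes to each sample of each $a$-trial. Let $T$ be the total number of probes.
> 3. Draw $\lceil2\log_2T\rceil+7$ uniform *naming strings*. The *name* of a coordinate is the list of their bits at that coordinate.
> 4. For each probe, run Read with $\delta=1/(100T)$ on the naming strings and on the sample to which the probe is attached.
> 5. Reject if some call fails, if more than $k$ different names are returned, or if two different names are returned with the same block.
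> 6. Accept if there is a set $V$ of returned names such that every sample of the $|V|$-trials has been read at every name in $V$, and a majority of these trials approve $V$. Otherwise reject.

In Step 6 the projections of the reference strings are known, because the block of each name is known.

*Proof of Theorem 1.3 assuming Lemmas 6.1–6.3.* All queries can be made in one batch. By the construction of Read below, each query depends on at most two samples: the one in its probe and the one being read.

The two terms in the definition of $p_a$ give
$$\frac{s_a}{p_a}=O\left(\frac{k\,16^\omega}{\epsilon\,\alpha^2}\right)\left((5/4)^k+\frac{(17/8)^k}{t}\right)=O\left(\frac{k\,16^\omega}{\epsilon\,\alpha^2}\right)\cdot t .\tag{6}$$
This already gives the bound for fixed $\epsilon$. For the stated dependence on $\epsilon$, run the algorithm with $p_a/\alpha$ in place of $p_a$. The proof of Lemma 6.3 in Section 6.3 establishes this stronger probability bound. Then (6) improves by a factor $\alpha$. Since $\log T=O(k+\log(2/\epsilon))$, the total number of samples and queries is
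$$\mathrm{poly}(k,\log(2/\epsilon))\cdot16^\omega\,t/\epsilon^2,$$
as claimed.

With probability at least $0.98$, all calls to Read behave as in Lemma 6.1, and distinct coordinates $j(x,y)$ receive distinct names. Choose $C$ so that, for a fixed $V$ in either case of Lemma 6.2, the majority vote errs with probability at most $2^{-k}/100$.

Suppose $f$ is a $k$-junta, and extend its relevant variables to a set $J$ of size $k$. This set is separated with probability at least $0.95$. In that case Step 5 does not reject. Take $V$ from Lemma 6.3. By a union bound, with probability at least $0.99$ every sample of the $|V|$-trials is read at every coordinate of $V$. Lemma 6.2 now shows that the algorithm accepts with probability greater than $2/3$.

Suppose $f$ is $\epsilon$-far from $k$-juntas. Condition on the blocks and the probes, and let $V^*$ be the set of all defined coordinates $j(x,y)$ of the probes. Outside the error events above, Step 5 rejects unless $V^*$ is separated and $|V^*|\le k$. The trials are independent of the probes. A union bound over the at most $2^k$ subsets of $V^*$ shows that some subset wins a majority with probability at most $0.01$. So the algorithm rejects with probability greater than $2/3$. ∎

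### 6.3 Proofs of Lemmas 6.1, 6.2 and 6.3

*Proof of Lemma 6.1.* Let $y^\ell$ agree with $y$ on the first $\ell$ blocks and with $x$ elsewhere. For $u\in\{0,1\}^n$ define
$$g_\ell(u)=f(y^{\ell-1})\oplus f\big(y^{\ell-1}\oplus(u\wedge(y^{\ell-1}\oplus y^\ell))\big).$$
If $f(x)\ne f(y)$, let $\ell^*$ be the first $\ell$ with $f(y^{\ell-1})\ne f(y^\ell)$. Set $j(x,y)=j$ if $g_{\ell^*}$ has uniform distance less than $1/10$ from the dictator $u_j$. There is at most one such $j$. It lies in block $\ell^*$, because $g_{\ell^*}$ depends only on that block.

For every $\ell$ in parallel, Read queries $y^\ell$ and runs the test of Fact 2.3 on $g_\ell$. For each $v^i$, it also evaluates $g_\ell(u)\oplus g_\ell(u\oplus v^i)$ at $O(\log(L/\delta))$ uniform points $u$.

If $f(x)=f(y)$, it returns nothing. Otherwise it returns "fail" if the test rejects $g_{\ell^*}$. If the test accepts, it returns $\ell^*$ and the majority value for each $v^i$. When $j(x,y)=j$ is defined, each evaluation equals $v^i_j$ with probability at least $4/5$. This proves the first two statements.

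If the relevant variables are separated, block $\ell^*$ contains exactly one of them, say $j$, and $x_j\ne y_j$. Then $g_{\ell^*}(u)=u_j$ for all $u$, which proves the third statement. ∎

*Proof of Lemma 6.2.* Write $s=s_a$. For $v\in\{0,1\}^V$, let $D_b(v)=\Pr_{x\sim\mathcal D}[x_V=v,\ f(x)=b]$. Put $D(v)=D_0(v)+D_1(v)$ and $\mu(v)=\min\{D_0(v),D_1(v)\}$. The contribution of $v$ to $\mathrm{err}(V)$ is a convex combination of $D_0(v)$ and $D_1(v)$, so it is at least $\mu(v)$. Hence
$$\mathbb EN_1\le s\sum_{v:D(v)>0}\frac{2D_0(v)D_1(v)}{D(v)}\le2s\,\mathrm{err}(V),\qquad\mathbb EN_2=st2^{-a}\,\mathrm{err}(V).$$
If $\mathrm{err}(V)\le\epsilon/200$, Markov's inequality bounds the probability of disapproval by $0.08+0.02$.

If $f$ is $\epsilon$-far from $k$-juntas, then $\sum_v\mu(v)\ge\epsilon$. Call $v$ *frequent* if $D(v)\ge1/s$, and *rare* otherwise. There are two cases.

*The frequent values have total $\mu$-mass at least $\epsilon/2$.* The secondary samples miss each frequent value with probability at most $e^{-10}$. So except with probability $2e^{-10}$, the values they hit have $\mu$-mass at least $\epsilon/4$. Given this, each primary sample is counted in $N_1$ independently with probability at least $\epsilon/4$. Chebyshev's inequality gives $\Pr[N_1<\epsilon s/8]\le16/(\epsilon s)\le0.08$.

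*The rare values have total $\mu$-mass at least $\epsilon/2$.* Let $N'$ count the pairs in $N_2$ whose common projection is rare. Its mean $M$ is at least $\epsilon st2^{-a}/2$. Distinct pairs that share a reference string contribute at most $M$ to its variance, since rare values have mass below $1/s$. Distinct pairs that share a sample contribute at most $Mt2^{-a}$. Thus $\mathrm{Var}\,N'\le M(2+t2^{-a})$, and
$$\Pr[N'<M/2]\le\frac{8(2^{a+1}/t+1)}{\epsilon s}\le0.08 .$$

In both cases the trial approves $V$ with probability at most $0.1$. ∎

*Proof of Lemma 6.3.* We prove the lemma with the larger bound $p_{|V|}/\alpha$.

Order $J$ by decreasing probability of being $j(x,y)$ for a probe. Let $V$ be the shortest prefix with $\mathrm{err}(V)\le\epsilon/200=2\alpha$. It exists because $\mathrm{err}(J)=0$. Let $a=|V|$. There is nothing to prove if $a=0$. Otherwise let $U$ be the prefix of length $a-1$, and put $b=|J\setminus U|=k-a+1$.

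For a string $x$, consider the subsets of $J\setminus U$ whose flipping changes $f(x)$. For $x\sim\mathcal D$, their expected number is $2^b\,\mathrm{err}(U)>2\alpha\cdot2^b$. By Hoeffding's inequality, at most $\alpha2^b$ subsets of $J\setminus U$ have size greater than $b/2+\omega$. So in expectation at least $\alpha2^b$ subsets of size at most $b/2+\omega$ change $f(x)$.

Given $\theta$, each of these is the exact set of flipped coordinates in $J$ with probability at least
$$(1-\theta)^k\left(\frac\theta{1-\theta}\right)^{b/2+\omega}.$$
Therefore the probability that $x_U=y_U$ and $f(x)\ne f(y)$ is at least
$$\alpha\,16^{-\omega}(16/17)^k2^{-b}=\tfrac\alpha2\,16^{-\omega}\,2^a(8/17)^k\quad\text{for }\theta=1/17,$$
and at least $\alpha\,4^{-\omega}(4/5)^k$ for $\theta=1/5$. Each value of $\theta$ is chosen with probability $1/2$, so this event has probability at least $kp_a/\alpha$.

When it occurs, $j(x,y)\in J\setminus U$ by Lemma 6.1. Some coordinate of $J\setminus U$ therefore has probability at least $p_a/\alpha$. By the choice of ordering, so does every coordinate of $V$. ∎
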